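# Retraining on Its Own Reconstructions Makes an Invertible Network the Exact Posterior Mean Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Can a network that is only ever trained to imitate the forward operator have the posterior mean as its inverse? Heilenkötter proposed a log-determinant penalty for such forward training and related the resulting reconstruction to a smoothed posterior mean. We prove that the same loss yields the posterior mean exactly, and without any ground truth, when the network is repeatedly retrained on its own reconstructions of noisy measurements. Convergence holds for every prior with finite variance. For nondegenerate priors, the excess mean squared error averaged over $K$ rounds is $O(\log K/K)$, and a slightly smaller penalty weight gives a rate that is uniform over all priors. On a fixed finite dataset the loop is consistent without early stopping. If a small share of the original data is replayed, training errors do not accumulate. Finally, no smooth local loss on clean signals singles out the posterior mean, and the log-determinant is essentially the only Jacobian penalty for which the loop can work.

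## Introduction

An invertible network that has been fitted to the forward operator of an inverse problem comes with a reconstruction method, namely its inverse. Without constraints, plain forward training makes this the unregularized inverse [2]. Heilenkötter [1] showed that penalties on the Jacobian bring the prior into the reconstruction. A divergence penalty gives the MAP estimator for strongly log-concave priors. A log-determinant penalty gives an equation that looks like Tweedie's formula but contains the score of a different density. The posterior mean itself, which has the least mean squared error, was not reached.

We show that this second loss is the right one, and that only its inputs have to change. Start from the forward operator, $\varphi=A$, and repeat two steps:

1. Reconstruct the measurements with the current network, $\hat x=\varphi^{-1}(y)$.
2. Train a new network on $\hat x\mapsto A\hat x$ with the log-determinant penalty.

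This loop uses no clean signals, no posterior samples and no gradients through the inverse.

One would expect it to fail. Point estimates are less spread out than the signals they estimate, so a method that treats them as ground truth tends to shrink more in every round. For divergence training this leads to bias or complete collapse even with a Gaussian prior (Section 5). The log-determinant compensates for the missing spread exactly, for every prior.

### Paper Structure and Key Contributions

After fixing the setting, we describe one round of training through a convex potential and review related work. Section 4 contains four results.

- **Global convergence (Theorem 1).** The loop converges to the posterior mean, with explicit rates in signal space. The prior may be multimodal, discrete or supported on a manifold.
- **Finite data (Theorem 2).** The error tends to zero as the sample size and the number of rounds grow, with no relation required between them.
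- **Inexact training (Theorem 3).** With replay, approximate minimizers of any architecture suffice, at an accuracy independent of the number of rounds.
- **Necessity (Theorem 4).** Neither the retraining nor the log-determinant can be dispensed with.

We close with an explicit example.

## 1 Problem Setting and Assumptions

We observe
$$y=Ax+\eta,\qquad x\sim P_X,\quad \eta\sim\mathcal N(0,\delta^2\mathrm{Id}),$$
with $x$ and $\eta$ independent. Our only assumption on the prior is $\mathbb E\|x\|^2<\infty$. We write $p_Y$ for the density of $y$, and $x_{\rm PM}(y)=\mathbb E(x|y)$.

The matrix $A\in\mathbb R^{n\times n}$ is invertible but may be arbitrarily ill-conditioned. A general matrix is covered by restricting it to a map $\ker(A)^\perp\to\mathrm{im}(A)$ and projecting $y$ onto $\mathrm{im}(A)$, which leaves the posterior unchanged [1, Lemma 1]. The results then concern the component of $x_{\rm PM}$ in $\ker(A)^\perp$. The remaining component is not determined by $p_Y$.

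For a $C^1$-diffeomorphism $\varphi$ of $\mathbb R^n$, the loss of [1] is the expectation of
$$\ell_\varphi(x)=\tfrac12\|\varphi(x)-Ax\|^2-\hat\delta^2\log|\det \mathrm D\varphi(x)|.$$
Adding independent noise to the target $Ax$ changes it only by a constant. We call $\varphi$ a *minimizer* for an input distribution $\rho$ if $\mathbb E_\rho(\ell_{\tilde\varphi}-\ell_\varphi)\ge0$ for all $\tilde\varphi$. This expectation is the *excess loss* of $\tilde\varphi$. With $\psi_k=\varphi_k^{-1}$, the loop reads
$$\varphi_0=A,\qquad \rho_k=(\psi_k)_\#p_Y,\qquad \varphi_{k+1}=\arg\min_\varphi\ \mathbb E_{\rho_k}\ell_\varphi. \tag{1}$$
We write the weight as $\hat\delta^2=(1-\theta)\delta^2$ with $0\le\theta<1$. The main case is $\theta=0$.

We measure the error of a reconstruction map $\psi$ by
$$\mathcal E(\psi)=\sup_{\|v\|=1}\mathbb E\Big[\delta^{-2}\big\langle v,A(\psi(y)-x_{\rm PM}(y))\big\rangle^2\Big].$$
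Expanding in the singular vectors of $A$ shows that it controls the excess risk in signal space:
$$\mathbb E\|\psi(y)-x\|^2-\mathbb E\|x_{\rm PM}(y)-x\|^2\le \delta^2\,\mathrm{tr}\big((A^*A)^{-1}\big)\,\mathcal E(\psi).$$
The rates are expressed through
$$H(y)=\theta\,\mathrm{Id}+(1-\theta)\,\delta^{-2}\mathrm{Cov}(Ax|y),\qquad B=-\mathbb E\log\det H(y),$$
and the increasing concave function $\omega(t)=t\log(e+1/t)$, with $\omega(0)=0$. The letter $C$ denotes universal constants.

## 2 Preliminaries

In all lemmas and proofs we use the coordinates $Ax/\hat\delta$ and $y/\hat\delta$. Up to an additive constant, this divides the loss by $\hat\delta^2$, and it reduces the problem to $A=\mathrm{Id}$ and $\hat\delta=1$. We write $p$ for the data density in these coordinates and $\gamma$ for the standard Gaussian density.

### 2.1 The Posterior Mean

The noise variance is now $1/(1-\theta)\ge1$. Hence $y=\tilde x+z$, where $z\sim\gamma$ is independent of $\tilde x$, and $\tilde x$ is the signal plus the surplus noise. Therefore
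$$p=e^\Lambda\gamma,\qquad \Lambda(y)=\log\mathbb E_{\tilde x}\, e^{\langle\tilde x,y\rangle-\|\tilde x\|^2/2},$$
and $\Lambda$ is smooth and convex. Tweedie's formula [3] gives
$$m(y):=\nabla\Lambda(y)=y+\nabla\log p(y)=\theta y+(1-\theta)x_{\rm PM}(y),\qquad \mathrm Dm=H.$$
Since $m-x_{\rm PM}=\theta\,\mathbb E(\eta|y)$, we have
$$\mathcal E(\psi)\le 2\sup_{\|v\|=1}\mathbb E_p\langle v,\psi-m\rangle^2+2\theta^2. \tag{2}$$
Let $\nu=m_\#p$ be the distribution of the desired reconstructions.

**Lemma 1.** *For $\theta>0$ we have $B\le n\log(1/\theta)$. For $\theta=0$, $B$ is finite unless $P_X$ is supported on an affine hyperplane. If $B<\infty$, then $\nu$ has a density with $\nu(m(y))\le p(m(y))/\det H(y)$, and so $\mathrm{KL}(\nu\|p)\le B$.*

*Proof.* The constant $B$ is well defined, since $\log\det H\le\mathrm{tr}\,H$ and $\mathbb E\,\mathrm{tr}\,H\le n$. The first claim follows from $H\succeq\theta\,\mathrm{Id}$.

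For the second, choose $r$ so that $P_X$ restricted to $\{\|x\|\le r\}$ is not supported on a hyperplane. As $p\le(2\pi)^{-n/2}$, the posterior dominates $e^{-(\|y\|+r)^2/2}$ times this restriction. Thus $H(y)\succeq c\,e^{-(\|y\|+r)^2/2}\mathrm{Id}$ for some $c>0$, and $B<\infty$.

If $B<\infty$, then $H\succ0$ everywhere. So $m$ is injective and $\nu(m(y))=p(y)/\det H(y)$. Convexity of $\Lambda$ gives
$$\log p(y+h)\ge\log p(y)+\langle\nabla\log p(y),h\rangle-\tfrac12\|h\|^2.$$
The choice $h=\nabla\log p(y)$ shows that $p(m(y))\ge p(y)$. ∎

### 2.2 One Round of Training

Let $\mathcal U$ be the set of convex functions $u:\mathbb R^n\to\mathbb R$ with $\int e^u\gamma\le1$. It is a convex set and contains $\Lambda$. With $u^*$ the Legendre transform, put
$$q_u=e^u\gamma,\qquad G_u(x,y)=u(y)+u^*(x)-\langle x,y\rangle\ge0.$$
Below, $W_2$ denotes the quadratic Wasserstein distance on probability measures with finite second moment.

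**Lemma 2.**

*(a) Let $u_j\in\mathcal U$ with $\inf_j u_j(0)>-\infty$. Uniformly in $j$, the $u_j$ grow at most quadratically and their subgradients at most linearly. A subsequence converges locally uniformly to some $u\in\mathcal U$. If $u$ is differentiable, all selections $\psi_j\in\partial u_j$ converge locally uniformly to $\nabla u$ along this subsequence.*

*(b) For each $\rho$ with finite second moment, $u\mapsto\mathbb E_\rho u^*$ has a unique minimizer $u_\rho\in\mathcal U$, and $q_{u_\rho}$ is a probability density. If $\rho_j\to\rho$ in $W_2$, then $u_{\rho_j}\to u_\rho$ locally uniformly.*

*(c) Let $P_j\to p$ in $W_2$, and let $u_j\in\mathcal U$ satisfy $\liminf_j\mathbb E_{P_j}u_j\ge\mathbb E_p\Lambda$. Then all selections $\psi_j\in\partial u_j$ converge to $m$, locally uniformly and in $L^2(p)$.*

*Proof.* (a) For $u\in\mathcal U$, integrating $e^{u(y)}\ge e^{\langle x,y\rangle-u^*(x)}$ against $\gamma$ gives $u^*\ge\frac12\|\cdot\|^2$, and hence $u\le\frac12\|\cdot\|^2$. By convexity,
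$$2u(0)-\tfrac12\|y\|^2\le u(y)\le\tfrac12u(0)+\|y\|^2. \tag{3}$$
For $x\in\partial u(y)$ we have $\frac12\|x\|^2\le u^*(x)=\langle x,y\rangle-u(y)$, so $\frac12\|x-y\|^2\le\frac12\|y\|^2-u(y)$. This proves the growth bounds. The rest follows from the Arzelà–Ascoli theorem, Fatou's lemma and the convergence of subgradients of convex functions [4, Theorem 24.5].

(b) If $u_j\to u$ locally uniformly and $\rho_j\to\rho$ in $W_2$, then
$$\mathbb E_\rho u^*\le\liminf_j\mathbb E_{\rho_j}u_j^*. \tag{4}$$
Indeed, restricting the supremum in the Legendre transforms to $\|y\|\le R$ gives uniformly convergent $R$-Lipschitz functions. Then let $R\to\infty$ by monotone convergence.

The function $w=\frac14\|\cdot\|^2-\frac n2\log2$ lies in $\mathcal U$ and has $\mathbb E_\rho w^*<\infty$. Since $u(0)\ge-\mathbb E_\rho u^*$, part (a) applies to a minimizing sequence, and (4) gives a minimizer. Any minimizer satisfies $\int e^u\gamma=1$, as otherwise adding a constant improves it. The average of two distinct minimizers would be a minimizer with $\int e^u\gamma<1$, by the Cauchy–Schwarz inequality. This proves uniqueness.

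Now let $\rho_j\to\rho$. Comparison with $w$ shows that (a) applies to $u_{\rho_j}$. Let $\bar u$ be a limit point. For $0<t<1$, the function $w_t=(1-t)u_\rho+tw\in\mathcal U$ has a continuous conjugate of at most quadratic growth. By (4) and minimality,
$$\mathbb E_\rho\bar u^*\le\lim_j\mathbb E_{\rho_j}w_t^*=\mathbb E_\rho w_t^*\le(1-t)\mathbb E_\rho u_\rho^*+t\,\mathbb E_\rho w^*.$$
Letting $t\to0$ gives $\bar u=u_\rho$.

(c) By (3), $u_j(0)$ is bounded below. By the growth bounds, every limit point $u$ satisfies $\mathbb E_pu\ge\mathbb E_p\Lambda$. Jensen's inequality gives $\mathbb E_p(u-\Lambda)\le\log\int e^u\gamma\le0$, with equality throughout only for $u=\Lambda$. Now apply (a) and dominated convergence. ∎

We use the following regularity theorem of Cordero-Erausquin and Figalli [5, Corollary 5]. *Suppose the gradient of a convex function transports one positive probability density on $\mathbb R^n$ to another, and both densities are of class $C^{j,\beta}_{\rm loc}$ with $j\ge0$ and $0<\beta<1$. Then this gradient is a diffeomorphism of $\mathbb R^n$ of class $C^{j+1,\beta}_{\rm loc}$.*

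**Lemma 3.** *Let $\rho$ be a smooth positive density with finite second moment, and put $u=u_\rho$ and $q=q_u$. Then $\nabla u$ is a smooth diffeomorphism with $(\nabla u)_\#q=\rho$. For every $C^1$-diffeomorphism $\varphi$, with $\tilde q=\varphi_\#\rho$,*
$$r_\varphi(x):=\ell_\varphi(x)-\ell_{\nabla u^*}(x)=G_u(x,\varphi(x))+\log\frac{\tilde q}{q}(\varphi(x)). \tag{5}$$
*Consequently, $\nabla u^*=(\nabla u)^{-1}$ is the unique minimizer for $\rho$. No other $u\in\mathcal U$ has a gradient that is a diffeomorphism transporting $q_u$ to $\rho$.*

*Proof.* For $f\in C_c(\mathbb R^n)$, the function $(u+tf)^{**}-\log\int e^{u+tf}\gamma$ lies in $\mathcal U$. Hence
$$t\mapsto\mathbb E_\rho(u+tf)^*+\log\int e^{u+tf}\gamma$$
is minimal at $t=0$.

The convex function $u^*$ is finite almost everywhere, and hence everywhere. Where it is differentiable, near-maximizers of $\langle x,\cdot\rangle-u$ converge to $\nabla u^*(x)$. At such points, $(u+tf)^*(x)$ has derivative $-f(\nabla u^*(x))$ at $t=0$. The difference quotients are bounded by $\|f\|_\infty$, so $\mathbb E_\rho f(\nabla u^*)=\mathbb E_qf$.

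Thus $(\nabla u^*)_\#\rho=q$. Since $u$ is differentiable almost everywhere, also $(\nabla u)_\#q=\rho$. The density $q=e^u\gamma$ is positive and locally Lipschitz, and repeated use of the regularity theorem shows that $\nabla u$ is a smooth diffeomorphism.

Inserting $|\det\mathrm D\varphi|=\rho/(\tilde q\circ\varphi)$ into the loss gives
$$\ell_\varphi(x)=G_u(x,\varphi(x))+\log\frac{\tilde q}q(\varphi(x))+\Big[\tfrac12\|x\|^2-u^*(x)-\log\rho(x)-\tfrac n2\log2\pi\Big].$$
The first two terms vanish for $\varphi=\nabla u^*$, which proves (5). The excess loss is therefore $\mathbb E_\rho G_u(x,\varphi(x))+\mathrm{KL}(\tilde q\|q)$, and it vanishes only for $\varphi=\nabla u^*$. This computation applies to any $u$ with the stated transport property, which gives the last claim. ∎

By induction, (1) is well defined, with
$$u_k=u_{\rho_{k-1}},\qquad\psi_k=\nabla u_k,\qquad\rho_0=p.$$
Each $\rho_k$ is smooth and positive, and it has finite second moment because $\psi_k$ grows at most linearly.

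## 3 Related Work

*Invertible networks.* Arndt et al. [2] obtain the posterior mean by training the inverse directly on clean and noisy pairs. The loss studied here is due to Heilenkötter [1], who derived its optimality equation and read it as an implicit Euler step of the heat flow. In the language of optimal transport, this is one step of the scheme of Jordan, Kinderlehrer and Otto [6]. Lemma 2(b) is a Gaussian-weighted version of the variational problem for moment measures [7], and the variation in Lemma 3 follows Gangbo [8]. Our contribution concerns the iteration.

*Learning from noisy data.* It is well known that $p_Y$ determines the posterior mean. Stein's unbiased risk estimate (SURE) [9] and its relatives, surveyed in [10], exploit this by training the reconstruction map directly. Nonparametric maximum likelihood over priors attains nearly parametric sample rates for compactly supported priors [11], and we do not claim to improve these. Koenker and Mizera [12] maximize the likelihood over the class $\{q_u:u\in\mathcal U\}$ in one dimension. We will see that (1) is an ascent method for the same likelihood.

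*Retraining on model output.* Loops that learn from corrupted data usually aim to regenerate samples of the prior. They do so by posterior sampling [13], or by learned transport, for which Modi et al. [14] prove contraction under stability and conditioning hypotheses. Replacing posterior samples by point estimates is classically inconsistent [15], and recursive training can collapse [16]. To our knowledge, no global convergence theorem to the posterior mean was known for a loop that trains on its own point estimates. We borrow the idea of telescoping a relative entropy from the analysis of the EM algorithm [17, 18]. The inequality that makes it work for deterministic reconstructions is Lemma 4.

## 4 Theoretical Results

Lemma 3 already explains why the posterior mean is a natural fixed point: $m=\nabla\Lambda$ transports $q_\Lambda=p$ to $\nu$. So the posterior mean solves the equation for log-determinant training on the distribution of posterior means. The difficulty is to show that the loop finds this fixed point, since the update is nonlinear and we have no contraction estimate for it.

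### 4.1 Convergence to the Posterior Mean

We measure the distance of a potential $u$ from $\Lambda$ by the *gap*
$$\Delta(u)=\mathrm{KL}(p\|q_u)+\mathbb E_p\Gamma_u,\qquad\Gamma_u(y)=G_u(m(y),y).$$
The next lemma shows that an exact round raises the mean log-density of the training inputs at the desired reconstructions by at least this gap.

**Lemma 4.** *In the setting of Lemma 3, let $\rho^+=(\varphi^{-1})_\#p$. For every $y\in\mathbb R^n$ and $x=m(y)$,*
$$\log\frac{\rho^+(x)}{\rho(x)}+r_\varphi(x)\ \ge\ \log\frac{p(y)}{q(y)}+\Gamma_u(y).$$

*Proof.* Put $y'=\varphi(x)$. The densities $\rho^+$ and $\rho$ are the images of $p$ and $\tilde q$ under the same map. The Jacobians therefore cancel, and $\rho^+(x)/\rho(x)=p(y')/\tilde q(y')$. By (5), the left-hand side equals
$$\log\frac pq(y')+G_u(x,y')=\Lambda(y')-\langle x,y'\rangle+u^*(x).$$
The term $u(y')$ has cancelled. What remains is convex in $y'$, and it is minimal at $y'=y$ because $\nabla\Lambda(y)=x$. Its value there is the right-hand side. ∎

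We also need to pass from the gap to the error of $\nabla u$. No upper bound on the curvature of the iterates is available, but their convexity turns out to be enough.

**Lemma 5.** *Let $u\in\mathcal U$ be smooth, let $q=q_u$ be a probability density, and put $D=\mathrm{KL}(p\|q)$. For every unit vector $v$,*
$$\mathbb E_p\langle v,\nabla u-m\rangle^2\le C\,\omega\big(\min\{\Delta(u),\,D+\sqrt D\}\big),\qquad \mathbb E_q(\partial_v\log q)^2\le1.$$

*Proof.* Write $g=u-\Lambda=\log(q/p)$, $d=\partial_vg$, $\xi=\partial_v\log q$ and $W=\langle v,z\rangle$. Then
$$\frac{p(y+sv)}{p(y)}=e^{-s^2/2}\,\mathbb E(e^{-sW}|y),\qquad d=\xi+\mathbb E(W|y). \tag{6}$$

*Step 1: the score of $q$.* For $0<\lambda<1$, the map $y\mapsto y+\lambda\xi(y)v$ is increasing on each line parallel to $v$, with derivative at least $1-\lambda$. By convexity of $u$,
$$q(y+\lambda\xi v)\ge q(y)e^{(\lambda-\lambda^2/2)\xi^2}.$$
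A change of variables gives $\mathbb E_qe^{(\lambda-\lambda^2/2)\xi^2}\le1/(1-\lambda)$. Jensen's inequality and $\lambda\to0$ yield $\mathbb E_q\xi^2\le1$. The choice $\lambda=\frac12$ yields
$$\mathbb E_qe^{3\xi^2/8}\le2. \tag{7}$$

*Step 2: a set on which $\Lambda$ has small curvature.* For $R\ge1$, let
$$\Omega=\{y:\mathbb E(e^{W^2/4}|y)\le e^{R^2}\}.$$
Markov's inequality gives $p(\Omega^c)\le\sqrt2e^{-R^2}$. On $\Omega$, Jensen's inequality gives $|\mathbb E(W|y)|\le2R$ and $\mathbb E(e^{W^2/(4R^2)}|y)\le e$.

For $y\in\Omega$ and $|s|\le1/R$ it follows that $\mathbb E(e^{-sW}|y)\ge e^{-2}$. Using (6) and $t^2e^{|t|}\le Ce^{t^2/4}$, we obtain
$$p(y+sv)\ge e^{-3}p(y),\qquad \partial_v^2\Lambda(y+sv)\le\frac{\mathbb E(W^2e^{-sW}|y)}{\mathbb E(e^{-sW}|y)}\le L, \tag{8}$$
where $L=C_1R^2$ with a universal $C_1\ge4$.

*Step 3: moderate errors.* Fix $0<a\le8R$ and put $s=a/(2L)\le1/R$. Suppose $y\in\Omega$ and $d(y)\ge a$. For all $t,t'\in[0,s]$, convexity of $u$ and (8) give
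$$\partial_vu(y+tv)\ge\partial_v\Lambda(y)+a\ge\partial_v\Lambda(y+t'v)+a/2.$$
With $y'=y+sv$, integration yields
$$g(y')-g(y)\ge\frac{a^2}{4L},\qquad \Gamma_u(y')\ge u(y')-u(y)-s\,\partial_v\Lambda(y')\ge\frac{a^2}{4L}.$$
The shift $sv$ does not depend on $y$. The density bound in (8) therefore implies
$$p(\Omega\cap\{d\ge a\})\le C\min\Big\{p\big(\Gamma_u\ge\tfrac{a^2}{4L}\big),\ p\big(|g|\ge\tfrac{a^2}{8L}\big)\Big\}.$$
Replacing $v$ by $-v$ gives the same bound for $-d$. Let $\Omega'=\Omega\cap\{|d|\le8R\}$. Integration against $2a\,\mathrm da$ shows that
$$\mathbb E_p(d^2\mathbf 1_{\Omega'})\le CR^2\min\{\mathbb E_p\Gamma_u,\mathbb E_p|g|\}.$$

*Step 4: large errors.* On $\Omega\setminus\Omega'$ we have $|\xi|>6R$ and $|d|\le2|\xi|$. On $\Omega^c$ we use
$$d^2\le2\xi^2\mathbf 1_{|\xi|>6R}+72R^2+2\big(\mathbb E(W|y)\big)^2.$$
By the Cauchy–Schwarz inequality and the bound on $p(\Omega^c)$,
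$$\mathbb E_p(d^2\mathbf 1_{(\Omega')^c})\le4\,\mathbb E_p(\xi^2\mathbf 1_{|\xi|>6R})+Ce^{-R^2/2}.$$
Apply the entropy inequality $\mathbb E_pf\le D+\mathbb E_q(e^f-1)$ to $f=\frac18\xi^2\mathbf 1_{|\xi|>6R}$. Together with (7), it gives $\mathbb E_pf\le D+2e^{-9R^2}$.

*Step 5: conclusion.* Put $b=D+\min\{\mathbb E_p\Gamma_u,\mathbb E_p|g|\}$. If $b=0$, then $u=\Lambda$. Otherwise we have shown $\mathbb E_pd^2\le C(R^2b+e^{-R^2/2})$, and the choice $R^2=2\log(e+1/b)$ gives $\mathbb E_pd^2\le C\omega(b)$. Finally, $b\le\Delta(u)$, and Pinsker's inequality gives
$$\mathbb E_p|g|=D+2\,\mathbb E_pg_+\le D+2\int(q-p)_+\le D+\sqrt{2D}.\qquad∎$$

**Theorem 1.** *Let $P_X$ be any prior with finite second moment. Every round of (1) has a unique minimizer, which is a smooth diffeomorphism. Moreover:*

*(i) If $\hat\delta=\delta$, then $\psi_k\to x_{\rm PM}$ locally uniformly and in $L^2(p_Y)$.*

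*(ii) For every $\theta\in[0,1)$ and $K\ge1$,*
$$\frac1K\sum_{k=1}^K\mathcal E(\psi_k)\le C\,\omega\Big(\frac BK\Big)+2\theta^2,\qquad \mathcal E(\psi_K)\le C\,\omega\Big(\frac BK+\sqrt{\frac BK}\Big)+2\theta^2.$$

*(iii) Each network matches the forward operator on its training inputs up to the noise level: $\mathbb E_{\rho_{k-1}}\|\varphi_k(x)-Ax\|^2\le n\hat\delta^2$.*

*Proof.* For (ii) we may assume $B<\infty$. Apply Lemma 4 with $\rho=\rho_{k-1}$ and $\varphi=\varphi_k$, so that $r_\varphi=0$ and $\rho^+=\rho_k$. Sum over $k$ and integrate against $p$. Since $\mathbb E_\nu\log(\rho_K/\nu)\le0$, Lemma 1 gives
$$\sum_{k=1}^K\Delta(u_k)\le\mathbb E_\nu\log\frac{\rho_K}{\rho_0}\le\mathrm{KL}(\nu\|\rho_0)\le B. \tag{9}$$

Next, the likelihood never decreases. For $k\ge1$, Fenchel's inequality and the minimality of $u_{k+1}$ for $\rho_k=(\psi_k)_\#p$ give
$$\mathbb E_pu_{k+1}\ge\mathbb E_p\langle\psi_k(y),y\rangle-\mathbb E_{\rho_k}u_{k+1}^*\ge\mathbb E_p\langle\psi_k(y),y\rangle-\mathbb E_{\rho_k}u_k^*=\mathbb E_pu_k. \tag{10}$$
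Thus $D_k:=\mathrm{KL}(p\|q_{u_k})=\mathbb E_p(\Lambda-u_k)$ is nonincreasing, and (9) implies $D_K\le B/K$. Both bounds in (ii) now follow from Lemma 5, inequality (2) and the concavity of $\omega$.

For (i), by Lemma 2(c) it suffices to show that $D_k\to0$. We have just done so unless $P_X$ lies in a hyperplane. In that case, a rigid change of coordinates gives $p=p'\otimes\gamma$, where the first factor is absent or comes from a prior that lies in no hyperplane. By the last claim of Lemma 3, the iteration acts on the factors separately, and $D_k$ is the sum of their contributions. On each coordinate of the second factor, the same lemma gives
$$\psi_k(y)=c_ky,\qquad q_{u_k}=\mathcal N\big(0,(1-c_k)^{-1}\big),\qquad c_k^2=c_{k-1}^2(1-c_k),$$
with $c_0=1$ and $c_k>0$. The sequence $c_k$ decreases, and its limit satisfies $c^3=0$. So this contribution also tends to zero.

For (iii), Lemmas 3 and 5 give $\mathbb E_{\rho_{k-1}}\|\varphi_k(x)-x\|^2=\mathbb E_{q_{u_k}}\|\nabla\log q_{u_k}\|^2\le n$. ∎

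A slightly smaller weight removes all dependence on the prior.

**Corollary 1.** *Let $K\ge2$ and $\hat\delta^2=(1-K^{-1/2})\delta^2$. For every prior with finite second moment, every invertible $A$ and every $\delta>0$,*
$$\mathcal E\Big(\frac1K\sum_{k=1}^K\psi_k\Big)\le\frac1K\sum_{k=1}^K\mathcal E(\psi_k)\le C\,\frac{n\log^2K}{K}.$$

*Proof.* Use the convexity of $\mathcal E$, Theorem 1(ii) and $B\le\frac n2\log K$. ∎

**Remark 1.** The starting point enters only through (9). For any smooth positive $\rho_0$ with finite second moment, part (ii) holds with $\mathrm{KL}(\nu\|\rho_0)$ in place of $B$. If $\rho_0$ is the prior, then $\psi_1$ is the log-determinant estimator of [1]. Whenever this relative entropy is finite and $\hat\delta=\delta$, that estimator is thus the first term of a sequence converging to the exact posterior mean.

### 4.2 A Fixed Finite Dataset

Now suppose that only $N$ independent measurements are available, with empirical measure $P_N$, and that they are reused in every round. On finitely many inputs the loss is unbounded below. As is customary for normalizing flows, one adds a small Gaussian jitter to the inputs. By Lemmas 2(b) and 3, the trained potentials converge as the jitter vanishes. In normalized coordinates, the limiting loop is
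$$\rho_0^N=P_N,\qquad u_k^N=u_{\rho_{k-1}^N},\qquad\psi_k^N\in\partial u_k^N,\qquad\rho_k^N=(\psi_k^N)_\#P_N,$$
with any choice of subgradient where $u_k^N$ is not differentiable. It has no bandwidth, no capacity constraint and no stopping rule.

**Theorem 2.** *Let $\hat\delta=\delta$. For every prior with finite second moment, almost surely,*
$$\lim_{\min(N,k)\to\infty}\mathcal E(\psi_k^N)=0.$$

*Proof.* We work on the almost sure event that $P_N\to p$ in $W_2$. Suppose $\rho_{k-1}^N\to\rho_{k-1}$ in $W_2$. By Lemma 2(a,b), $u_k^N\to u_k$ and $\psi_k^N\to\psi_k$ locally uniformly, with uniform quadratic and linear growth bounds. Hence $\rho_k^N\to\rho_k$ in $W_2$, and $\mathbb E_{P_N}u_k^N\to\mathbb E_pu_k$. By induction this holds for each fixed $k$.

The argument in (10) uses only $\psi_k\in\partial u_k$, so it applies with $P_N$ in place of $p$. Thus $\mathbb E_{P_N}u_k^N$ is nondecreasing in $k$. For any sequences $N_j,k_j\to\infty$ and any fixed $k$, we conclude that
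$$\liminf_j\mathbb E_{P_{N_j}}u_{k_j}^{N_j}\ge\mathbb E_pu_k=\mathbb E_p\Lambda-D_k.$$
Since $D_k\to0$, Lemma 2(c) gives $\psi_{k_j}^{N_j}\to m=x_{\rm PM}$ in $L^2(p)$. ∎

By contrast, the empirical SURE objective $\mathbb E_{P_N}(\|\psi(y)-y\|^2+2\nabla\cdot\psi(y))$ needs further regularization, even over gradients of convex functions. On that class it is nonnegative, and it vanishes for the map that returns the nearest noisy sample.

### 4.3 Inexact Training

Actual networks minimize the loss only approximately, and they need not be gradient maps. To keep their errors from compounding, we replay a fraction $\alpha$ of the initial inputs. Let $\mathcal E_1$ be defined like $\mathcal E$, with the expression in square brackets truncated at $1$. Put $M=\sup_y1/\det H(y)$, so that $M\le\theta^{-n}$ for every prior.

**Theorem 3.** *Assume $M<\infty$ and $0<\alpha\le\frac12$. Let $\varphi_0=A$ and*
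$$\rho_k=(1-\alpha)(\psi_k)_\#p_Y+\alpha\,(A^{-1})_\#p_Y.$$
*Let $\varphi_{k+1}$ be any smooth diffeomorphism, with inverse $\psi_{k+1}\in L^2(p_Y)$, whose excess loss on $\rho_k$ is at most $\hat\delta^2\alpha^3/M$. Then, for all $K\ge1$,*
$$\frac1K\sum_{k=1}^K\mathcal E_1(\psi_k)\le C\,\omega\Big(\frac BK+\alpha\Big)+2\theta^2.$$

*Proof.* Put $u_k=u_{\rho_{k-1}}$ and $\varepsilon=\alpha^3/M$. By Lemma 1,
$$\nu\le Mp\le(M/\alpha)\rho_{k-1}.$$
In particular, $M\ge1$ and $\varepsilon\le\alpha^3$.

*Step 1: the gaps.* Write (5) as $r_{\varphi_k}=G+t$, where $G\ge0$ and $t$ is the logarithmic term. Let $h(t)=t+e^{-t}-1\ge0$. Since $\mathbb E_{\rho_{k-1}}e^{-t}=1$, we have $\mathbb E_{\rho_{k-1}}(G+h(t))\le\varepsilon$.

For $t\ge\alpha$, convexity gives $h(t)/t\ge h(\alpha)/\alpha\ge\alpha/3$. Therefore $r_{\varphi_k}\le\alpha+\frac3\alpha(G+h(t))$, and
$$\mathbb E_\nu(r_{\varphi_k})_+\le\alpha+3M\varepsilon/\alpha^2=4\alpha.$$
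Also, $(\psi_k)_\#p\le e^{2\alpha}\rho_k$. Summing Lemma 4 as in (9) now gives
$$\frac1K\sum_{k=1}^K\Delta(u_k)\le\frac BK+6\alpha. \tag{11}$$

*Step 2: the inverse networks.* Fix $k$ and drop the index. Let $\tilde q=\varphi_\#\rho_{k-1}$ and $\tilde G(y)=G_u(\psi(y),y)$. By (5), $\mathrm{KL}(\tilde q\|q_u)\le\varepsilon$ and $\mathbb E_{\tilde q}\tilde G\le\varepsilon$.

For a unit vector $v$, testing the supremum that defines $u^*$ at $y+\alpha v$ gives
$$\tilde G(y)\ge\alpha\big(\langle v,\psi(y)\rangle-\partial_vu(y+\alpha v)\big).$$
With $d=\partial_v(u-\Lambda)$, this implies
$$\langle v,\psi(y)-m(y)\rangle\le\frac{\tilde G(y)}\alpha+|d(y+\alpha v)|+\big[\partial_v\Lambda(y+\alpha v)-\partial_v\Lambda(y)\big].$$
We bound $\mathbb E_p\min(T^2,1)$ for each of these three nonnegative terms $T$. For $0\le f\le1$ and densities $P,Q$, we use
$$\mathbb E_Pf\le2\,\mathbb E_Qf+2\int(\sqrt P-\sqrt Q)^2,$$
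where the integral is at most the relative entropy in either order.

For the first term, comparing $p$ with $\tilde q$ through $q_u$ gives the bound $2\varepsilon/\alpha+4\Delta(u)+4\varepsilon$.

For the second, the relative entropy between $p$ and its translate by $\alpha v$ is at most $\alpha^2/2$, because $p$ is a Gaussian mixture. This gives the bound $2\,\mathbb E_pd^2+\alpha^2$.

For the third, let $W=\langle v,z\rangle$ and $\zeta=\partial_v\log p=-\mathbb E(W|y)$. The mean of the third term is
$$\alpha+\mathbb E\,\zeta(y+\alpha v)=\alpha+\mathbb E\big[\zeta(y)(e^{\alpha W-\alpha^2/2}-1)\big]\le\alpha+\sqrt{e^{\alpha^2}-1}\le3\alpha.$$

Applying these bounds to $\pm v$ and using Lemma 5, we obtain
$$\mathbb E_p\min\{\langle v,\psi-m\rangle^2,1\}\le C\big(\omega(\Delta(u))+\alpha\big).$$
The claim follows from (11), the concavity of $\omega$ and the truncated version of (2). ∎

The required accuracy is independent of $K$, but through $M$ it can be exponentially small in $n$. This factor arises because the training error is measured on the current inputs, while Lemma 4 is integrated against the limiting ones.

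### 4.4 Necessity of Retraining and of the Log-Determinant

Let $A=\mathrm{Id}$ and $\delta=1$. Let $\mathcal P$ be the set of smooth positive prior densities with finite second moment. For $\mu\in\mathcal P$, the function $\Lambda$ has positive definite Hessian and superlinear growth. The posterior mean $m_\mu$ is therefore a diffeomorphism of $\mathbb R^n$, and we denote its inverse by $\varphi_\mu$. Stationarity below refers to smooth, compactly supported variations. The integrands need only be defined where $\det\mathrm D\varphi>0$.

**Theorem 4.**

*(a) Let $F$ be smooth. Suppose that for every $\mu\in\mathcal P$, the map $\varphi_\mu$ is stationary for*
$$\mathbb E_{x\sim\mu}F(x,\varphi(x),\dots,\mathrm D^r\varphi(x)).$$
*Then $F(x,\varphi_\mu(x),\dots,\mathrm D^r\varphi_\mu(x))$ does not depend on $\mu$. The loss thus cannot distinguish the correct posterior mean from that of any other prior.*

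*(b) Let $R$ be $C^2$. Suppose that for every $\mu\in\mathcal P$, the map $\varphi_\mu$ is stationary for*
$$\mathbb E_{x\sim(m_\mu)_\#p}\big(\tfrac12\|\varphi(x)-x\|^2-R(\mathrm D\varphi(x))\big).$$
*Then $R=\log\det+\,\mathrm{const}$ on the symmetric positive definite matrices, which include all Jacobians of the maps $\varphi_\mu$.*

*Proof.* (a) Let $c_\beta^\mu(x)$ be the derivative of $F$ with respect to $\partial^\beta\varphi$, evaluated along $\varphi_\mu$. The Euler–Lagrange equation is $T_\mu\mu=0$, where
$$T_\mu f=\sum_{|\beta|\le r}(-\partial)^\beta(fc_\beta^\mu).$$
Fix $x_0$, a polynomial $Q$ with $|Q(x_0)|<\mu(x_0)$, and a smooth compactly supported cutoff $0\le\chi\le1$ that equals $1$ near $0$. For small $s>0$, the function
$$\mu_s=\mu+Q\,\chi((\cdot-x_0)/s)$$
is a positive multiple of a prior in $\mathcal P$. As $s\to0$, its posterior mean converges to $m_\mu$ locally with all derivatives. The same then holds for the inverse maps, and hence for the coefficients of $T_{\mu_s}$.

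Near $x_0$ we have $\mu_s=\mu+Q$. Passing to the limit in $T_{\mu_s}\mu_s(x_0)=0$ therefore gives $T_\mu Q(x_0)=0$. By linearity this holds for all polynomials $Q$, so $T_\mu=0$. Taking the formal adjoint shows that every $c_\beta^\mu$ vanishes. The chain rule along the segment between two priors now proves the claim.

(b) Write $m=m_\mu$, $J(y)=\mathrm Dm(y)^{-1}$ and $S=\nabla R(J)J^T$. The variation $\varphi_\mu+t\,h\circ\varphi_\mu$ gives
$$\mathbb E_p\big(\langle y-m(y),h(y)\rangle-\langle S(y),\mathrm Dh(y)\rangle\big)=0. \tag{12}$$
Since $\nabla\log p=m-y$, integration by parts yields
$$(S-\mathrm{Id})(m-y)+\nabla\cdot S=0.$$
Given $b\in\mathbb R^n$ and a symmetric $J_0\succ0$, choose
$$\mu(x)\propto\exp\big(\tfrac12\|x\|^2-c\,\|J_0^{1/2}(x-b)\|^4\big).$$
The posterior at $y=0$ is symmetric about $b$, and for a suitable $c>0$ it has covariance $J_0^{-1}$. Its third cumulants vanish, so $\mathrm D^2m(0)=0$ and $\nabla\cdot S(0)=0$. Hence $(\nabla R(J_0)J_0-\mathrm{Id})b=0$ for all $b$. This means $\nabla R(J_0)=J_0^{-1}$, which is the gradient of $\log\det$. ∎

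**Remark 2.** For $R=\log\det$ we have $S=\mathrm{Id}$, and (12) is Stein's identity. The loop therefore has the same stationarity equation as SURE, although it reaches the solution by forward training alone.

## 5 An Explicit Example

Let $n=1$, $A=1$ and $\hat\delta=\delta=1$, with a Gaussian prior such that $p_Y=\mathcal N(0,\sigma^2)$. The posterior mean has slope $1-\sigma^{-2}$, and all iterates have the form $\psi_k(y)=c_ky$. Lemma 3 and [1, Theorem 2] give the recursions for the two penalties:
$$\text{log-determinant: }\ c_{k+1}^2=\sigma^2c_k^2(1-c_{k+1}),\qquad\text{divergence: }\ c_{k+1}=\frac{\sigma^2c_k^2}{1+\sigma^2c_k^2}.$$
Supervised reconstruction training on re-noised reconstructions also follows the second recursion. Its positive fixed points solve $\sigma^2c(1-c)=1$. The correct slope is never among them, and for $\sigma^2<4$ there are none. For $\sigma^2=2$, the slopes are:

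| Round | 0 | 1 | 2 | 3 | 4 | Limit |
|---|---|---|---|---|---|---|
| Log-determinant | 1 | 0.732 | 0.630 | 0.578 | 0.549 | 1/2 (posterior mean) |
| Divergence | 1 | 0.667 | 0.471 | 0.307 | 0.159 | 0 (collapse) |

## Conclusion

The resemblance between log-determinant training and the posterior mean observed in [1] has an exact counterpart. The posterior mean is a fixed point of retraining on reconstructions, and the loop converges to it for every prior with finite variance. Forward training can therefore attain the Bayes risk from noisy measurements alone, whereas no smooth local loss on clean signals singles out this estimator.

Three questions remain open. Our rate for the last iterate is slower than the averaged rate. Theorem 2 gives no rate in the sample size. And we do not know whether the factor $M$ in Theorem 3 can be made polynomial in the dimension, for instance by increasing $\hat\delta$ gradually.
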